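# Prescribing the ranks at which relaxations of orthogonal synchronization have spurious optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal group synchronization asks for $n$ orthogonal $r\times r$ matrices, given noisy relative measurements. A common way to avoid local optima of the least-squares problem is to relax each unknown to an $r\times p$ matrix with orthonormal rows. McRae and Boumal showed that this succeeds once $p$ exceeds a bound that depends on the noise. We show that at smaller ranks, success and failure can alternate arbitrarily.

Specifically, let $\mathcal P$ be any finite nonempty set of integers larger than $r$. On the complete graph with $n\ge 10(\max\mathcal P-r+1)^2$ vertices, we construct an open set of adversarial instances whose relaxation at rank $p>r$ has spurious local optima exactly when $p\in\mathcal P$. For these instances the semidefinite relaxation is tight, and the unrelaxed problem has no spurious optima in the connected component of the ground truth.

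The construction uses asymptotically the least possible noise. For fixed $r$ and $r<p=o(\sqrt n)$, we prove that the operator norm of the noise needed to create a spurious optimum at rank $p$ on the complete graph is
$$(1+o(1))\sqrt{n\max\{1,(p-r+1)/r\}}.$$
Consequently, the factor in the McRae–Boumal rank bound, which tends to $20$ as $p$ grows, cannot be replaced by any constant below $1$.

## 1 Introduction and results

We study how the landscape of a single synchronization instance changes as its relaxation rank grows. The usual guarantees say that all sufficiently large ranks are good, and the usual counterexamples say that one particular rank is bad. We determine which sets of bad ranks can occur on large complete graphs, and how much noise each set requires.

Section 1.1 sets up the problem. Section 1.2 states the construction and a matching guarantee. Section 1.3 draws the consequences for the rank bound of [1], and Section 1.4 discusses small $r$ and the scope of the results.

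### 1.1 Problem setup

We use the model of [1]. Each vertex $i$ of a connected graph on $n$ vertices carries an unknown $Z_i\in\mathrm O(r)$. Each edge carries a measurement
$$R_{ij}=Z_iZ_j^\top+\Delta_{ij}\in\mathbf R^{r\times r},\qquad R_{ji}=R_{ij}^\top .$$
Let $C$ and $\Delta$ be the symmetric $rn\times rn$ matrices with blocks $R_{ij}$ and $\Delta_{ij}$ on the edges and zero blocks elsewhere. Let $Z\in\mathbf R^{rn\times r}$ stack the $Z_i$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm.

With $\mathrm{St}(r,p)=\{U\in\mathbf R^{r\times p}:UU^\top=I_r\}$, the rank-$p$ Burer–Monteiro relaxation [2] of least squares is
$$\max_{Y\in\mathrm{St}(r,p)^n}\ \langle C,YY^\top\rangle. \tag{1}$$
The case $p=r$ is the unrelaxed problem. Removing the rank constraint gives the semidefinite program (SDP)
$$\max_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad X_{ii}=I_r,\ i=1,\dots,n. \tag{2}$$
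A local maximum of (1) is *spurious* if it is not a global maximum. We call the rank $p$ *benign* if $YY^\top$ solves (2) for every second-order critical point $Y$ of (1). A benign rank has no spurious local maximum.

Let $\lambda_2$ be the second-smallest eigenvalue of the graph Laplacian. McRae and Boumal [1, Theorem 2] proved that a rank $p>r+2$ is benign whenever
$$p>r+5C_p^2\Big(\frac{\|\Delta\|}{\lambda_2}\Big)^2rn,\qquad C_p=\frac{2(p+r-2)}{p-r-2}. \tag{3}$$
They left open whether this requirement is too pessimistic for adversarial noise. Their guiding question, how large $p$ has to be, also suggests that each instance has a threshold rank. We ask:

> **Q:** *For a given noise level, which sets of ranks can be exactly the ranks at which (1) has a spurious local maximum?*

### 1.2 Optimization landscape results

The answer depends on the quantity
$$\mu_p=\max\Big\{1,\frac{p-r+1}{r}\Big\}.$$
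Our main result says that every finite set of ranks occurs.

**Theorem 1.** *Let $r\ge1$, and let $\mathcal P$ be a finite nonempty set of integers larger than $r$. Put $q=\max\mathcal P$ and $m=q-r+1$. Suppose the graph is complete and $n\ge10m^2$. For every ground truth $Z$, there is a nonempty open set of noise matrices, each satisfying*
$$\|\Delta\|<\sqrt{\mu_qn}+2m^{3/2},$$
*for which the following hold.*

1. *The SDP (2) has a unique solution, and this solution has rank $r$.*
2. *For every $p\in\mathcal P$, problem (1) has a spurious local maximum.*
3. *Every rank $p>r$ with $p\notin\mathcal P$ is benign.*
4. *For $p=r$, every second-order critical point in the connected component of $Z$ yields the solution of (2).*

Openness refers to the space of symmetric matrices with zero diagonal blocks. The restriction in part 4 is unavoidable, because $\mathrm O(r)^n$ is disconnected and each component contains a local maximum.

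For example, take $r=3$ and $\mathcal P=\{100\}$. Then least squares over $\mathrm{SO}(3)^n$ has no spurious optimum, and neither do its relaxations at ranks $4,\dots,99$. Spurious optima appear at rank $100$ and disappear at rank $101$. Throughout, the optimal matrix $YY^\top$ stays the same. Other choices of $\mathcal P$ make good and bad ranks alternate as many times as we wish.

Our second result shows that the leading term of the noise bound cannot be reduced.

**Theorem 2.** *Suppose the graph is complete and $p>r$. If*
$$\|\Delta\|\le\min\Big\{\sqrt{\mu_pn}-2\mu_p,\ \frac{n}{4r(r+1)}\Big\},$$
*then the rank $p$ is benign.*

Together, the theorems answer the question asymptotically on the complete graph.

**Corollary 1.** *Fix $r$, and consider complete graphs with $n\to\infty$. Let $\mathcal P=\mathcal P_n$ be a nonempty set of integers larger than $r$ with $q=\max\mathcal P=o(\sqrt n)$. Both of the following are equal to $(1+o(1))\sqrt{\mu_qn}$:*

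- *the infimum of $\|\Delta\|$ over instances with a spurious local maximum at rank $q$;*
- *the infimum of $\|\Delta\|$ over instances for which the ranks $p>r$ with a spurious local maximum are exactly those in $\mathcal P$.*

Indeed, Theorem 2 bounds the first infimum from below and Theorem 1 bounds the second from above. The first is at most the second. In this range, $\mu_q$ and $m^{3/2}$ are $o(\sqrt{\mu_qn})$, and $\sqrt{\mu_qn}=o(n)$.

Thus an adversary who can afford to make rank $q$ bad can, at no extra cost to leading order, decide the status of every rank between $r$ and $q$.

### 1.3 Implications for the rank bound

The complete graph has $\lambda_2=n$. For $p\ge2r-1$, Theorem 1 gives spurious local maxima at rank $p$ with
$$\Big(\frac{\|\Delta\|}{\lambda_2}\Big)^2rn\le p-r+1+o(1)\qquad(n\to\infty).$$
Taking $p$ large shows that (3) stops being sufficient if $5C_p^2$ is replaced by any constant $c<1$. Since $5C_p^2\to20$ as $p\to\infty$, only a constant factor can be gained in the general statement. This remains true if one discards a set of instances of measure zero, or assumes that the SDP is tight. On the complete graph, in the range of Corollary 1, the correct constant is $1$.

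For fixed $r$, the condition $n\ge10m^2$ in Theorem 1 also has the right order. If $p(p+1)>nr(r+1)$, then rank $p$ is benign for almost every cost matrix [3], so no open set of bad instances exists.

### 1.4 Discussion of small $r$ and of scope

The table lists $\mu_p$, the limit of $\|\Delta\|^2/n$ at the threshold.

| Group | $p=r+1$ | $p=r+2$ | $p=r+3$ | $p=r+4$ |
|---|---|---|---|---|
| $\mathrm O(1)$ | $2$ | $3$ | $4$ | $5$ |
| $\mathrm O(2)$ | $1$ | $3/2$ | $2$ | $5/2$ |
| $\mathrm O(3)$ | $1$ | $1$ | $4/3$ | $5/3$ |

All ranks $r<p\le2r-1$ have the same worst-case tolerance to leading order. After that, each extra column adds $n/r$ to the tolerated value of $\|\Delta\|^2$.

Our instances are adversarial, and their measurements are general $r\times r$ matrices, as the model of [1] allows. The barriers around the spurious maxima are very low, and we give no lower bound on the size of the open set. We make no claim about typical random noise, nor that (3) is sharp on every individual graph.

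## 2 Related work

### 2.1 Guarantees for rank relaxation

Rank-deficient second-order critical points are globally optimal [3, 4]. This fact underlies both the generic guarantees of [3] and the bound (3).

For the complete graph, earlier results appear in [5] for $r=1$, $p=2$, and in [6] for $p>2r$. When only $\|\Delta\|$ is controlled, the results of [1, 6] tolerate noise of order $\sqrt n$. Corollary 1 identifies the sharp constant and its dependence on $p$ and $r$.

A later line of work gives guarantees in terms of the condition number of a dual certificate [7–10], with examples showing sharpness in some regimes. Another recent criterion uses the rank-width of the cost matrix [11]. These results give sufficient conditions for a rank to be good, and do not describe the ranks at which the conditions fail. The certificates of our instances are very badly conditioned, so there is no conflict with them.

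### 2.2 Counterexamples

The closest earlier constructions are [12] and [13]. Waldspurger and Waters [12] obtain, below roughly the generic rank bound, sets of cost matrices of positive measure with a low-rank solution and a spurious second-order critical point. O'Carroll, Srinivas and Vijayaraghavan [13] obtain spurious local optima for $r=1$ at each rank $2\le p\le n/2$.

Both make one chosen rank bad. Neither proves that smaller ranks of the same instance are benign, nor seeks the closest bad instance to a noiseless one. Overparametrization in unconstrained low-rank recovery is studied in [14, 15], for a different class of problems.

We know of no earlier synchronization instance that is benign at one relaxed rank and has a spurious local optimum at a larger one. Proving this requires control of all second-order critical points at the smaller rank.

### 2.3 Sources of the techniques

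The proof of Theorem 2 refines the eigenvalue count of [1], using the simplification for complete graphs pointed out there. Its tangent directions come from [6, 16].

The construction borrows two devices. Twin vertices are familiar from the Kuramoto literature [17]. Adding one unit vector per pair to control an inner product is standard in the study of correlation matrices; see [18, Example 2.1]. In our version the added vertices move only slightly, so they require little noise.

## 3 Key mathematical tools

As in [1], the substitution $Y_i\mapsto Z_i^\top Y_i$ preserves landscapes and $\|\Delta\|$. We therefore assume that $Z_i=I_r$ for all $i$.

For a function being minimized on a manifold, a *second-order critical point* has zero gradient and positive semidefinite Hessian. For a function being maximized, the sign is reversed. This property passes to submanifolds through the point. It also passes to limits when the functions converge in $C^2$.

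### 3.1 Optimality conditions and dual certificates

Write $\operatorname{sym}(M)=(M+M^\top)/2$. Let $\operatorname{SBD}$ symmetrize the diagonal $r\times r$ blocks of a matrix and erase the other blocks. Put
$$S(Y)=\operatorname{SBD}(CYY^\top)-C .$$
Adding symmetric diagonal blocks to $C$ does not change $S(Y)$. A point $Y$ is second-order critical for (1) exactly when $S(Y)Y=0$ and
$$\langle S(Y),\dot Y\dot Y^\top\rangle\ge0\quad\text{whenever}\quad\operatorname{sym}(\dot Y_iY_i^\top)=0\ \text{ for all } i .$$

**Lemma 1** ([3, 4]; see also [1, Sections 3.3 and 4.3.3]). *Let $Y$ be second-order critical for (1).*

*(a) If $S(Y)\succeq0$, then $YY^\top$ solves (2). If moreover $S(Y)$ has rank $rn-r$, this solution is unique and has rank $r$.*

*(b) If $\operatorname{rank}Y<p$, then $S(Y)\succeq0$. In particular, every rank $p>rn$ is benign.*

### 3.2 Linear functions and twin vertices

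**Lemma 2.** *Let $U$ be second-order critical for maximizing $\langle H,\cdot\rangle$ on $\mathrm{St}(r,p)$. Then $U$ is a maximizer over its connected component. If $p>r$, then $U$ is a global maximizer and $H=\Lambda U$ with $\Lambda\succeq0$. If in addition $H$ has rank $r$, then $U=(HH^\top)^{-1/2}H$.*

*Proof.* Criticality gives $H=\Lambda U$ with $\Lambda$ symmetric, and $\langle\Lambda,\dot U\dot U^\top\rangle\ge0$ for all tangent $\dot U$. For any $U'\in\mathrm{St}(r,p)$,
$$\langle\Lambda U,U-U'\rangle=\tfrac12\big\langle\Lambda,(U-U')(U-U')^\top\big\rangle. \tag{4}$$
If $p>r$, the directions $\dot U=vu^\top$ with $Uu=0$ show that $\Lambda\succeq0$, and the claims follow.

If $p=r$, the directions $\dot U=\Omega U$ with $\Omega$ skew-symmetric show that $\langle\Lambda,\Pi\rangle\ge0$ for every orthogonal projector $\Pi$ of rank two. When $U'U^\top\in\mathrm{SO}(r)$, the normal form of a rotation expresses $(U-U')(U-U')^\top$ as a nonnegative combination of such projectors. So (4) is nonnegative. ∎

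Call the vertices of a set *twins* if two conditions hold. First, $C_{ii'}=K$ for all distinct $i,i'$ in the set, with a common $K\succ0$. Second, for each $j$ outside the set, $C_{ij}$ is the same for all $i$ in the set.

**Lemma 3.** *Suppose $Y$ is second-order critical with respect to each single block of a set of twins. If $p=r$, suppose also that these blocks lie in $\mathrm{SO}(r)$. Then these blocks are equal.*

*Proof.* With the other blocks fixed, the objective is affine in block $i$. Its coefficient is $2(H-KY_i)$, where $H$ is common to all the twins. By Lemma 2, $\langle H-KY_i,Y_i-Y_{i'}\rangle\ge0$. Adding the same inequality with $i$ and $i'$ exchanged gives $\langle K(Y_i-Y_{i'}),Y_i-Y_{i'}\rangle\le0$. ∎

### 3.3 Limits with dominant terms

**Lemma 4.** *Let $\Psi$ be a smooth map from a manifold to a Euclidean space, and suppose it is a submersion at $x_*$. Let $x_t\to x_*$ be second-order critical points of functions $\varphi_t\circ\Psi+H_t$, where the $\varphi_t$ are arbitrary smooth functions and $H_t\to H$ in $C^2$ near $x_*$. Then $x_*$ is second-order critical for the restriction of $H$ to $\{\Psi=\Psi(x_*)\}$.*

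*Proof.* Choose local coordinates $(\Psi,\xi)$. Derivatives with respect to $\xi$ do not involve $\varphi_t$. Pass to the limit in the gradient and Hessian with respect to $\xi$. ∎

## 4 Proof of the noise guarantee

We prove Theorem 2. Let $Y$ be second-order critical, and put
$$\varepsilon=\|\Delta\|/n,\qquad H=\sum_iY_i,\qquad \sigma=\sigma_{\min}(H)/n .$$
We may take $C=ZZ^\top+\Delta$. Then $S(Y)=\Lambda-ZZ^\top-\Delta$ with $\Lambda$ block diagonal, and
$$\Lambda_iY_i=H+(\Delta Y)_i. \tag{5}$$
Lemma 2, applied to block $i$, gives $\Lambda_i\succeq I_r$.

### 4.1 Alignment with the ground truth

Fix a unit vector $v\in\mathbf R^r$ and let $\Theta_i=I_p-Y_i^\top Y_i$. Use the tangent directions $\dot Y_i=vu^\top\Theta_i$, and sum the second-order condition over an orthonormal basis of vectors $u\in\mathbf R^p$. This gives
$$(p-r)\sum_iv^\top\Lambda_iv\ \ge\ \Big\|\sum_i\Theta_i\Big\|_F^2-n(p-r)\|\Delta\|\ \ge\ \frac{n^2(p-r)^2}{p}-n(p-r)\|\Delta\| .$$
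By (5) and Cauchy–Schwarz, $\sum_iv^\top\Lambda_iv\le|H^\top v|^2+\sqrt r\,n\|\Delta\|$. Since $(p-r)/p\ge1/(r+1)$ and $\varepsilon\le1/(4r(r+1))$, we get
$$\sigma^2\ge\frac1{r+1}-(1+\sqrt r)\varepsilon\ge\frac1{2(r+1)} .$$

We now improve this estimate. Let $U=(HH^\top)^{-1/2}H$. By (4) and (5), $\langle H+(\Delta Y)_i,Y_i-U\rangle\ge0$. Applying (4) again and summing over $i$ gives
$$\frac{n\sigma}2\|Y-ZU\|_F^2\le\langle\Delta Y,Y-ZU\rangle\le\|\Delta\|\sqrt{rn}\,\|Y-ZU\|_F .$$
All singular values of $H$ are at most $n$, so $\|Y-ZU\|_F^2=2rn-2\langle H,U\rangle\ge2n(1-\sigma)$. Therefore
$$1-\sigma\le\frac{2r\varepsilon^2}{\sigma^2}\le4r(r+1)\varepsilon^2\le\varepsilon. \tag{6}$$

### 4.2 Counting small multipliers

Suppose that $S(Y)\not\succeq0$. By Lemma 1(b), $Y$ has rank $p$. Hence $S(Y)$ has at least $p$ zero eigenvalues and one negative eigenvalue.

It follows that $S(Y)$ is negative semidefinite on a subspace of dimension $p-r+1$ orthogonal to the columns of $Z$. So $\Lambda$ has at least $p-r+1$ eigenvalues in $[0,\|\Delta\|]$. Choose orthonormal eigenvectors for them, each supported in one block. If $v$ is such a vector in block $i$, then (5) and (6) give
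$$|v^\top(\Delta Y)_i|\ge n\sigma-\|\Delta\|\ge n-2\|\Delta\| .$$
Using first one of these vectors and then all of them, we obtain
$$(n-2\|\Delta\|)^2\le\|\Delta Y\|^2\le n\|\Delta\|^2,$$
$$(p-r+1)(n-2\|\Delta\|)^2\le\|\Delta Y\|_F^2\le rn\|\Delta\|^2 .$$
Thus $\|\Delta\|\ge\sqrt{\mu_pn}-2\sqrt{\mu_p/n}\,\|\Delta\|$. Because $\|\Delta\|<\sqrt{\mu_pn}$, the right-hand side exceeds $\sqrt{\mu_pn}-2\mu_p$. This contradicts the hypothesis. Hence $S(Y)\succeq0$, and Lemma 1(a) proves Theorem 2. ∎

## 5 Construction of instances with prescribed bad ranks

We prove Theorem 1. By Lemma 1(b), only the finitely many ranks $r\le p\le rn$ need attention.

The strategy is as follows. Almost all the noise is spent on releasing one direction at each of $m$ vertices, which leaves $m$ freely moving unit vectors. One of them acts as a switch, and the displacements of the others are tied to its displacement. These displacements prefer to be orthogonal, with sharply graded priorities. The switch needs a spare dimension to pass from its wrong position to its correct one. The priorities decide, separately for each $p$, whether it can take the last available dimension.

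We first analyze this mechanism in a model problem and then realize the model on the complete graph. The two small parameters are chosen in order: first $\delta$, then $\eta$.

### 5.1 A model problem

Choose unit vectors $a_0,\dots,a_{m-1}\in\mathbf R^r$ with
$$\Big\|\sum_ja_ja_j^\top\Big\|=\mu_q. \tag{7}$$
If $m\le r$, take them orthonormal. If $m>r$, there are unit vectors with $\sum_ja_ja_j^\top=(m/r)I_r$ [19].

For $0\le j<k\le m-1$, let $\Sigma_{jk}$ be the nonzero matrix $\operatorname{sym}(a_ja_k^\top)$ divided by its Frobenius norm. Put $n'=n-m$. For a vector $g=(g_{jk})_{j<k}$, define
$$\mathcal W(g)=|g|^2-\frac2{n'}\Big\|\sum_{j<k}g_{jk}\Sigma_{jk}\Big\|_F^2 .$$
Since $m(m-1)\le n'/2$, Cauchy–Schwarz gives $\frac12|g|^2\le\mathcal W(g)\le|g|^2$.

Let $\theta=1/(40m^2)$ and $\beta=\theta^{3m}$. The set $\mathcal P$ enters through the weights
$$\omega_{jk}=\theta^{3k}\quad(1\le j<k),\qquad
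\omega_{0k}=\begin{cases}\theta^{3k+2}&\text{if }r+k\in\mathcal P,\\ \theta^{3k+4}&\text{if }r+k\notin\mathcal P.\end{cases}$$

For $\delta\in[0,1)$, set $\delta_0=1$ and $\delta_j=\delta$ for $j\ge1$. For $\ell=p-r\ge1$, consider the manifold
$$\mathcal N=\{(z_0,u_1,\dots,u_{m-1})\in(\mathbf R^\ell)^m:\ |z_0|<1,\ |u_j|=1\}.$$
Write $s=(1-|z_0|^2)^{1/2}$, and $z_j=(1-\delta^2s^2)^{1/2}u_j$ for $j\ge1$. The model problem is to minimize
$$F=s^4\mathcal W(g)+\beta s^2,\qquad
g_{jk}=\sqrt{\omega_{jk}}\,\Big(\langle z_j,z_k\rangle-(1-s^2)\delta_j\delta_k\langle a_j,a_k\rangle\Big). \tag{8}$$
The ground truth will correspond to $s=0$, which is excluded from $\mathcal N$.

**Lemma 5.** *For all sufficiently small $\delta>0$ and all $r<p\le rn$:*

*(a) If $p\notin\mathcal P$, then $F$ has no second-order critical point on $\mathcal N$.*

*(b) If $p\in\mathcal P$, then $\min_{s=1}F<\min_{s^2=1/2}F$.*

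*Proof.* Any $\ell+1$ unit vectors $v_j\in\mathbf R^\ell$ have a singular Gram matrix. Its Frobenius distance from the identity is therefore at least $1$, that is,
$$\sum_{j<k}\langle v_j,v_k\rangle^2\ge\tfrac12. \tag{9}$$

(a) At a given point, choose a unit vector $\nu\in\mathbf R^\ell$ orthogonal to all $u_k$ with $k<\ell$. Primes denote derivatives as $z_0$ moves in the direction $\nu$, with the $u_k$ fixed. Put $h=s^2\mathcal W(g)$.

First let $\delta=0$. Then $g$ is affine in $z_0$. Writing $b=\mathcal W(g')$ and using Cauchy–Schwarz for the form $\mathcal W$, we have
$$h''\le-2\mathcal W(g)+8\sqrt{\mathcal W(g)\,b}+2b\le-\mathcal W(g)+18b .$$
If $\ell\ge m$, then $b=0$. Otherwise $\ell\le m-2$, because $r+m-1\in\mathcal P$. In that case
$$b\le\sum_{k\ge\ell}\omega_{0k}\le2\theta^{3\ell+4},\qquad \mathcal W(g)\ge\tfrac14\theta^{3\ell+3}.$$
The first bound uses $p\notin\mathcal P$, and the second uses (9) for $u_1,\dots,u_{\ell+1}$. Since $\theta\le1/160$, we get $h''\le0$ in both cases.

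The function $h$ is smooth in $(\delta,z_0,u)$ up to the boundary $|z_0|=1$. By compactness, for small $\delta$ we have $h''\le\beta$ at every point, with the same choice of $\nu$. As $F=s^2(h+\beta)$,
$$(\log F)''\le(\log s^2)''+\frac{h''}{h+\beta}\le-2+1<0 .$$
So every critical point of $F$ has a direction of negative curvature.

(b) By continuity it suffices to treat $\delta=0$. Take $z_0=0$ and $u_1,\dots,u_\ell$ orthonormal. Only pairs with $k>\ell$ contribute to $g$, and $\beta\le\theta^{3\ell+3}$. Hence
$$F\le m^2\theta^{3\ell+3}=\theta^{3\ell+2}/40 .$$
When $s^2=1/2$, apply (9) to $\sqrt2z_0,u_1,\dots,u_\ell$. Since $p\in\mathcal P$, all weights with $k\le\ell$ are at least $\theta^{3\ell+2}$. Thus $|g|^2\ge\theta^{3\ell+2}/4$ and $F\ge\theta^{3\ell+2}/32$. ∎

Fix such a $\delta\in(0,1)$ from now on.

### 5.2 The measurements

Divide the vertices into three groups:

- $m$ *loose* vertices $j=0,\dots,m-1$;
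- $m(m-1)$ *probe* vertices $c=(j,k,\pm)$, two for each pair $j<k$;
- $n_0=n-m^2\ge9m^2$ *core* vertices.

Let $Y'$ collect the $m^2$ loose and probe blocks. Given $U\in\mathbf R^{r\times p}$, define row vectors and projectors by
$$d_j=a_j^\top(Y_j-U),\qquad \Pi_j=I_r-a_ja_j^\top .$$
For $j<k$, define the $r\times p$ matrices
$$A_{jk}=\kappa_{jk}\big(\delta_k^2a_kd_j-\delta_j^2a_jd_k\big),$$
$$B_{jk}=\kappa_{jk}^2\delta_j^2\delta_k^2\big(a_jd_j+a_kd_k-2\delta_k^2\langle a_j,a_k\rangle a_kd_j\big),$$
where $\kappa_{jk}>0$ is determined by
$$8\kappa_{jk}^2\delta_j^3\delta_k^3\,\|\operatorname{sym}(a_ja_k^\top)\|_F=\sqrt{2\omega_{jk}}. \tag{10}$$
The probe $c=(j,k,\pm)$ will be attracted to the target
$$T_c=U\pm\eta A_{jk}+\eta^2B_{jk}.$$

For a family of matrices $e=(e_c)$ indexed by the probes, let
$$\mathcal V(e)=\sum_c\|e_c\|_F^2-\frac1{n'}\Big\|\sum_ce_c\Big\|_F^2 .$$
As before, $\frac12\|e\|_F^2\le\mathcal V(e)\le\|e\|_F^2$. With $\beta'=\beta/(4\sum_j\delta_j^2)$, define the *anchored energy*
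$$\mathcal E_\eta(U,Y')=\sum_j\|\Pi_j(Y_j-U)\|_F^2+\mathcal V\big((Y_c-T_c)_c\big)+\beta'\eta^4\sum_j|d_j|^2 .$$
Finally, let $\bar Y$ be the average of the core blocks, and put
$$f_\eta(Y)=\sum_{i\text{ core}}\|Y_i-\bar Y\|_F^2+\mathcal E_\eta(\bar Y,Y'). \tag{11}$$

All coefficients in these formulas multiply the blocks on the left. Hence $n'f_\eta(Y)=\langle S_\eta,YY^\top\rangle$ for a symmetric matrix $S_\eta$ **that does not depend on $p$**. Our measurements are
$$R_{ii'}=-(S_\eta)_{ii'}\qquad(i\ne i').$$
With this choice, (1) is equivalent to minimizing $f_\eta$ at every rank. For $\eta\ne0$, the quadratic form (11) vanishes only when all blocks are equal. Therefore
$$S_\eta\succeq0,\qquad \ker S_\eta=\operatorname{range}Z. \tag{12}$$

We record two facts about the core. Let $Z'$ stack $m^2$ identity matrices, and write
$$\mathcal E_\eta(U,Y')=\langle Q_\eta,(Y'-Z'U)(Y'-Z'U)^\top\rangle .$$
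Here $Q_\eta\succeq0$ and $\|Q_0\|\le1$, so $\|Q_\eta\|\le2$ for small $\eta$.

First, the measurement between any two core vertices is
$$\frac{n'}{n_0}\Big(I_r-\frac{Z'^\top Q_\eta Z'}{n_0}\Big)\succ0 .$$
So the core vertices are twins.

Second, for feasible $Y$, write the polar decomposition $\bar Y=(I_r-\Gamma)U$, with $U\in\mathrm{St}(r,p)$ and $0\preceq\Gamma\preceq I_r$. The first sum in (11) equals $n_0\operatorname{tr}(2\Gamma-\Gamma^2)\ge n_0\operatorname{tr}\Gamma$. The energy $\mathcal E_\eta$ is convex in its first argument, and its gradient $-2Z'^\top Q_\eta(Y'-Z'U)$ at $U$ has operator norm at most $8m^2$. Since $n_0\ge9m^2$,
$$f_\eta(Y)\ge\mathcal E_\eta(U,Y')+\operatorname{tr}\Gamma. \tag{13}$$

### 5.3 Reduction to the model problem

In this subsection $p>r$. By orthogonal invariance we fix $U=[I_r\ \ 0]$. The freely moving unit vectors are $y_j=a_j^\top Y_j$. Write
$$y_j=\big((1-\gamma_j)a_j^\top+\rho_j^\top,\ w_j^\top\big),\qquad \rho_j\in a_j^\perp,\quad w_j\in\mathbf R^\ell .$$
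Then $0\le\gamma_j\le2$, and
$$|d_j|^2=2\gamma_j,\qquad Ud_j^\top=\rho_j-\gamma_ja_j,\qquad |\rho_j|^2+|w_j|^2=\gamma_j(2-\gamma_j). \tag{14}$$
We minimize $\mathcal E_\eta$ over all other variables with $y=(y_j)$ fixed.

**The other rows of the loose blocks.** The matrix $\Pi_jY_j$ amounts to an orthonormal $(r-1)$-frame in $y_j^\perp$. It enters $\mathcal E_\eta$ only through the linear term $-2\langle\Pi_jY_j,\Pi_jU(I_p-y_j^\top y_j)\rangle$. The coefficient has Gram matrix $\Pi_j-\rho_j\rho_j^\top$.

If $|\rho_j|<1$, Lemma 2 shows that the only second-order critical frame is the optimal one, and it depends smoothly on $y_j$. The total optimal cost is
$$\phi(\rho)=\sum_j\Big(2-2\sqrt{1-|\rho_j|^2}\Big).$$
For $r=1$ there are no other rows, and $\rho=0$.

**The probes.** For $T=(T_c)$ near $(U,\dots,U)$, let
$$\psi(T)=\min_{Y_c\in\mathrm{St}(r,p)}\mathcal V\big((Y_c-T_c)_c\big).$$
At $T=(U,\dots,U)$ the minimizer is unique and nondegenerate. By the implicit function theorem and compactness, for nearby $T$ there is exactly one critical point near $(U,\dots,U)$. It is the global minimizer and depends smoothly on $T$.

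Put $E_c=T_cT_c^\top-I_r$. The map $T\mapsto E=(E_c)$ into families of symmetric matrices is a submersion. The function $\psi$ is smooth, nonnegative and zero on $\{E=0\}$. Taylor's formula therefore gives
$$\psi(T)=\langle E,\mathcal H(T)E\rangle$$
with $\mathcal H$ smooth and self-adjoint.

At $T=(U,\dots,U)$, the quadratic form $\mathcal H$ equals $\frac14\mathcal V$. To see this, note that to first order $E_c$ is produced by the normal displacement $\frac12E_cU$. Families of normal vectors at $U$ are $\mathcal V$-orthogonal to families of tangent vectors at $U$, so moving the $Y_c$ gains nothing at second order.

**The reduced energy.** What remains is
$$\Phi_\eta(y)=\phi(\rho)+\langle E,\mathcal H(T)E\rangle+2\beta'\eta^4\sum_j\gamma_j. \tag{15}$$
For $c=(j,k,\pm)$ we have $E_c=\pm\eta E^{(1)}_{jk}+\eta^2E^{(2)}_{jk}+O(\eta^3)$. By (14),
$$E^{(1)}_{jk}=2\kappa_{jk}\operatorname{sym}\Big(\delta_k^2a_k\rho_j^\top-\delta_j^2a_j\rho_k^\top-(\delta_k^2\gamma_j-\delta_j^2\gamma_k)a_ja_k^\top\Big), \tag{16}$$
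$$E^{(2)}_{jk}=A_{jk}A_{jk}^\top+2\operatorname{sym}(B_{jk}U^\top).$$
Changing the sign of $\eta$ only permutes the probes, so $\Phi_\eta$ is even in $\eta$. Thus
$$\Phi_\eta=\phi(\rho)+\eta^2\Phi^{(2)}+\eta^4\Phi^{(4)}_\eta,\qquad \Phi^{(2)}=\tfrac12\sum_{j<k}\|E^{(1)}_{jk}\|_F^2, \tag{17}$$
where $\Phi^{(4)}_\eta(y)$ is smooth jointly in $(\eta,y)$.

The first two terms of (17) are nonnegative and depend only on
$$\Psi(y)=\big(\rho,\ (\gamma_j-\delta^2\gamma_0)_{j\ge1}\big).$$
They vanish simultaneously exactly when $\Psi=0$. The set $\{\Psi=0,\ \gamma_0>0\}$ is diffeomorphic to $\mathcal N$ through
$$\gamma_j=2s^2\delta_j^2,\qquad w_j=2s\delta_jz_j .$$
The map $\Psi$ is a submersion on this set. Indeed, $\rho$ is a submersion there. Within $\{\rho=0\}$, each $\gamma_j$ with $j\ge1$ is a height function on its own sphere $S^\ell$, and its differential is nonzero because $0<\gamma_j<2$.

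**Lemma 6.** *On $\{\Psi=0,\ \gamma_0>0\}\cong\mathcal N$, we have $\Phi^{(4)}_0=F$.*

*Proof.* Write $M=\delta_j^2a_ja_j^\top+\delta_k^2a_ka_k^\top$. Using (14) with $\rho=0$ and $\gamma_j=\delta_j^2\gamma_0$, we find
$$A_{jk}A_{jk}^\top=2\kappa_{jk}^2\delta_j^2\delta_k^2\Big(\gamma_0M-\langle d_j,d_k\rangle\operatorname{sym}(a_ja_k^\top)\Big),$$
$$2\operatorname{sym}(B_{jk}U^\top)=2\kappa_{jk}^2\delta_j^2\delta_k^2\Big(-\gamma_0M+2\gamma_0\delta_j^2\delta_k^2\langle a_j,a_k\rangle\operatorname{sym}(a_ja_k^\top)\Big).$$
Moreover $\gamma_0=2s^2$, and
$$\langle d_j,d_k\rangle=4s^2\delta_j\delta_k\big(\langle z_j,z_k\rangle+s^2\delta_j\delta_k\langle a_j,a_k\rangle\big).$$
Adding the first two identities and using (8) and (10) gives $E^{(2)}_{jk}=-\sqrt2\,s^2g_{jk}\Sigma_{jk}$.

Here $E^{(1)}=0$, and each pair has two probes. So the coefficient of $\eta^4$ in the middle term of (15) is $s^4\mathcal W(g)$. The last term of (15) contributes $\beta s^2$. ∎

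The set $\{\Psi=0\}$ is singular at $\gamma=0$, so that point needs a separate argument.

**Lemma 7.** *There is $\tau>0$ such that, for all sufficiently small $\eta>0$, the function $\Phi_\eta$ has no critical point with $0<|\gamma|<\tau$.*

*Proof.* Near $\gamma=0$, use $(\rho,w)$ as coordinates. Dots denote derivatives along the vector field
$$\dot\rho_j=\rho_j,\qquad \dot w_j=\frac{1-\gamma_j}{2-\gamma_j}\,w_j .$$
All implicit constants below are independent of $\eta$. Differentiating the last identity in (14) gives
$$\dot\gamma_j=\gamma_j+\frac{|\rho_j|^2}{(1-\gamma_j)(2-\gamma_j)} .$$
Let
$$D_{jk}=\langle d_j,d_k\rangle=\langle w_j,w_k\rangle+\langle\rho_j-\gamma_ja_j,\rho_k-\gamma_ka_k\rangle .$$
Since $|w_j|^2\le2\gamma_j$ and $\dot w_j=(\frac12+O(\gamma_j))w_j$, we have $\dot D=D+O(|\rho|^2+|\gamma|^2)$.

By (14), $E$ is a linear function of $(\rho,\gamma,D)$. Its coefficients are $O(\eta)$ on $(\rho,\gamma)$ and $O(\eta^2)$ on $D$. Hence
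$$\dot E=E+O(\eta|\rho|^2+\eta^2|\gamma|^2).$$
Also $\dot{\mathcal H}=O(\eta)$, and $\mathcal H\succeq\frac1{10}I$ for small $\eta$. The derivative of $\langle E,\mathcal HE\rangle$ is therefore at least
$$\tfrac1{10}\|E\|_F^2-O\big(\|E\|_F(\eta|\rho|^2+\eta^2|\gamma|^2)\big)\ \ge\ -O(\eta^2|\rho|^4+\eta^4|\gamma|^4).$$
Finally, $\dot\phi\ge2|\rho|^2$ and $\sum_j\dot\gamma_j\ge|\gamma|$. Altogether,
$$\dot\Phi_\eta\ge\big(2|\rho|^2-O(\eta^2|\rho|^4)\big)+\eta^4\big(2\beta'|\gamma|-O(|\gamma|^4)\big).$$
This is positive for small $\eta$ and $0<|\gamma|<\tau$, with $\tau$ independent of $\eta$. ∎

### 5.4 Ranks outside $\mathcal P$

**Lemma 8.** *Let $r\le p\le rn$ with $p\notin\mathcal P$. If $p=r$, restrict to $\mathrm{SO}(r)^n$. For all sufficiently small $\eta>0$, every second-order critical point of $f_\eta$ has all its blocks equal.*

*Proof.* Suppose not, and take counterexamples along a sequence $\eta\to0$. By Lemma 3, the core blocks of each counterexample are equal. After a global orthogonal transformation they equal $U=[I_r\ \ 0]$. The remaining blocks $Y'$ are then second-order critical for $\mathcal E_\eta(U,\cdot)$. Pass to a subsequence along which they converge to some $Y^*$.

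*Step 1: order $\eta^0$.* The point $Y^*$ is second-order critical for $\mathcal E_0(U,\cdot)$. This function is affine in each loose block, so Lemma 2 gives $\Pi_jY_j^*=\Pi_jU$.

At $\eta=0$ the probes are twins, so their blocks are equal by Lemma 3. When all probe blocks are equal, their energy is a positive multiple of $\|Y_c-U\|_F^2$. Lemma 2 then gives $Y_c^*=U$.

If $p=r$, these conditions force all blocks of $Y^*$ to equal $I_r$. This minimum of $\mathcal E_0$ is nondegenerate, because $\Pi_j\Omega\ne0$ for every nonzero skew-symmetric $\Omega$. For small $\eta$ there is thus only one critical point nearby. The all-identity point is critical for every $\eta$, so we have a contradiction.

Now assume $p>r$. Then $\rho_j^*=\Pi_jUY_j^{*\top}a_j=0$. By Section 5.3, for small $\eta$ the probes and the other rows of the loose blocks are optimal given $y$. The configurations with this property form a submanifold parametrized by $y$. Hence $y$ is second-order critical for $\Phi_\eta$.

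*Step 2: order $\eta^2$.* Apply Lemma 4 to $\eta^{-2}\Phi_\eta$ and the submersion $\rho$. It shows that the limit $y^*$ is second-order critical for $\Phi^{(2)}$ on $\{\rho=0\}\cong(S^\ell)^m$. On this set, (16) shows that $\Phi^{(2)}$ is a combination, with positive coefficients, of all the squares $(\gamma_j/\delta_j^2-\gamma_k/\delta_k^2)^2$.

Suppose that these ratios are not all equal at $y^*$, and pick an index $j$ with the largest ratio. Then $\gamma_j>0$ and $\partial\Phi^{(2)}/\partial\gamma_j>0$. On its sphere, $\gamma_j$ can be decreased to first order if $\gamma_j<2$, and to second order if $\gamma_j=2$. Either case contradicts second-order criticality. So $\Psi(y^*)=0$.

*Step 3: order $\eta^4$.* Suppose $\gamma_0^*>0$. Apply Lemma 4 to $\eta^{-4}\Phi_\eta$ and the submersion $\Psi$. Together with Lemma 6, it shows that $y^*$ is second-order critical for $F$. This contradicts Lemma 5(a).

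Hence $\gamma^*=0$. For small $\eta$, Lemma 7 now forces $\gamma=0$ at the counterexample itself. Its energy $\Phi_\eta(y)$ is then zero, so all its blocks are equal. This is the final contradiction. ∎

### 5.5 Ranks in $\mathcal P$

**Lemma 9.** *Let $p\in\mathcal P$. For all sufficiently small $\eta>0$, there is an open set $\mathcal U\subset\mathrm{St}(r,p)^n$ such that*
$$0=\min f_\eta<\min_{\overline{\mathcal U}}f_\eta<\min_{\partial\mathcal U}f_\eta. \tag{18}$$

*Proof.* By Lemma 5(b), choose $t$ with $\min_{s=1}F<t<\min_{s^2=1/2}F$. Recall that $\gamma_0=2s^2$ on $\mathcal N$. By (17) and Lemma 6, for small $\eta$ some configuration with $\gamma_0=2$ has $\mathcal E_\eta<t\eta^4$.

We claim that, for small $\eta$, every configuration with $\gamma_0=1$ has $\mathcal E_\eta>t\eta^4$. Otherwise, take a convergent sequence of exceptions with $\eta\to0$. Since $|\rho_j|\le\|\Pi_j(Y_j-U)\|_F$, we have $\rho\to0$. So $\Phi_\eta$ is defined at these points, and $\Phi_\eta\le\mathcal E_\eta\le t\eta^4$.

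The first two terms of (17) are nonnegative and $\Phi_\eta^{(4)}$ is bounded. Hence $\Phi^{(2)}\to0$ and $\Phi^{(4)}_\eta\le t$. By Lemma 6, the limit is a point of $\mathcal N$ with $s^2=1/2$ and $F\le t$. This contradicts the choice of $t$ and proves the claim.

Now use the polar decomposition $\bar Y=(I_r-\Gamma)U$ from (13), and set
$$\mathcal U=\Big\{Y:\ \operatorname{tr}\Gamma<\tfrac12,\quad \tfrac12|a_0^\top(Y_0-U)|^2>1\Big\}.$$
The polar factor $U$ is continuous where $\operatorname{tr}\Gamma<1$, so $\mathcal U$ is open. Its closure contains no point with all blocks equal. By (12), $f_\eta$ is positive on that closure.

Setting all core blocks equal to $U$ in the configuration with $\gamma_0=2$ gives a point of $\mathcal U$ with $f_\eta<t\eta^4$. On $\partial\mathcal U$, either $\operatorname{tr}\Gamma=\frac12$ or $\gamma_0=1$. In both cases, (13) and the claim give $f_\eta>t\eta^4$ for small $\eta$. ∎

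By (18), a minimizer of $f_\eta$ over $\overline{\mathcal U}$ lies in $\mathcal U$ and is not a global minimizer. It is therefore a spurious local maximum of (1).

### 5.6 Noise level and stability

Let $\Delta_\eta$ be the noise matrix of our instance. It depends continuously on $\eta$. At $\eta=0$, formula (11) becomes
$$n'f_0(Y)=\sum_{\substack{i<i'\\ \text{core or probe}}}\|Y_i-Y_{i'}\|_F^2+n'\sum_j\|\Pi_j(Y_j-\bar Y)\|_F^2 .$$
Thus $\Delta_0$ has three kinds of nonzero blocks:

- Between two loose vertices, the block is $-I_r$.
- Between two core vertices, it is $-(n'/n_0^2)\sum_j\Pi_j$.
- Between a core or probe vertex $i$ and a loose vertex $j$, it is $-a_ja_j^\top+v_i\Pi_j$. Here $v_i=m(m-1)/n_0$ on the core and $v_i=-1$ on the probes.

The first two kinds involve disjoint sets of vertices, and together they have norm at most $mn'/n_0\le\frac{10}9m$. By (7), the third kind has norm at most $\sqrt{n'\mu_q}+|v|\sqrt m$, where $|v|^2\le\frac{10}9m^2$. Since $m\ge2$,
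$$\|\Delta_0\|\le\sqrt{\mu_qn}+\sqrt{10/9}\;m^{3/2}+\tfrac{10}9m<\sqrt{\mu_qn}+2m^{3/2}.$$
Fix $\eta>0$ so small that $\Delta_\eta$ satisfies this strict bound and that Lemmas 8 and 9 apply at all the relevant ranks.

It remains to show that the conclusions of Theorem 1 hold on a neighborhood of $\Delta_\eta$. The norm bound and the strict inequalities between the three minima in (18) persist under small perturbations. This gives part 2.

Now let $p$ be as in Lemma 8. Consider any sequence of noise matrices tending to $\Delta_\eta$, with second-order critical points $Y^{(t)}$, taken in $\mathrm{SO}(r)^n$ if $p=r$. By Lemma 8, every limit point has the form $ZU$. By (12), the certificate at such a point is $S_\eta$. Hence the certificates $S(Y^{(t)})$ of the perturbed instances converge to $S_\eta$, and they eventually have at least $rn-r$ positive eigenvalues.

Each certificate also annihilates $Y^{(t)}$, which has rank at least $r$. So it is eventually positive semidefinite of rank $rn-r$. Since the sequence was arbitrary, this holds at all such critical points for all noise matrices in some neighborhood of $\Delta_\eta$.

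Intersect these finitely many neighborhoods. Lemma 1(a) gives part 4, and part 3 for $p\le rn$. Lemma 1(b) covers $p>rn$. Finally, a maximizer of (1) over $\mathrm{SO}(r)^n$ is second-order critical, and Lemma 1(a) applied to it gives part 1. This completes the proof of Theorem 1. ∎

## References

1. A. D. McRae and N. Boumal, *Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs*, SIAM J. Optim. 34 (2024). arXiv:2307.02941.
2. S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program. 95 (2003).
3. N. Boumal, V. Voroninski and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math. 73 (2020).
4. M. Journée, F. Bach, P.-A. Absil and R. Sepulchre, *Low-rank optimization on the cone of positive semidefinite matrices*, SIAM J. Optim. 20 (2010).
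5. A. S. Bandeira, N. Boumal and V. Voroninski, *On the low-rank approach for semidefinite programs arising in synchronization and community detection*, COLT (2016).
6. S. Ling, *Solving orthogonal group synchronization via convex and low-rank optimization: tightness and landscape analysis*, arXiv:2006.00902.
7. S. Ling, *Local geometry determines global landscape in low-rank factorization for synchronization*, arXiv:2311.18670.
8. F. Rakoto Endor and I. Waldspurger, *Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs*, preprint (2024).
9. A. D. McRae, *Benign landscapes for synchronization on spheres via normalized Laplacian matrices*, arXiv:2503.18801.
10. S. Ling, *Improved global landscape guarantees for low-rank factorization in synchronization*, arXiv:2601.20292.
11. H. Wu, *Simple cuts, simple landscape: dimension-free rank bounds for Burer–Monteiro factorizations via rank-width*, arXiv:2610.40872.
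12. I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, SIAM J. Optim. 30 (2020).
13. L. O'Carroll, V. Srinivas and A. Vijayaraghavan, *The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound*, NeurIPS (2022). arXiv:2211.12389.
14. R. Y. Zhang, *Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization*, arXiv:2207.01789.
15. A. D. McRae and R. Y. Zhang, *Sharp recovery and landscape guarantees for the nonconvex matrix LASSO*, arXiv:2604.19381.
16. S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, COLT (2017).
17. E. A. Canale and P. Monzón, *Exotic equilibria of Harary graphs and a new minimum degree lower bound for synchronization*, Chaos 25 (2015).
18. M. E.-Nagy, M. Laurent and A. Varvitsiotis, *Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope*, arXiv:1205.2040.
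19. J. J. Benedetto and M. Fickus, *Finite normalized tight frames*, Adv. Comput. Math. 18 (2003).
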